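# On the number of Gaussian processes needed to approximate Bayesian Additive Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Additive Regression Trees (BART) with $m$ trees is a huge mixture of Gaussian processes (GPs), which collapses to one GP as $m\to\infty$. Petrillo (2024) asked whether a simple Normal mixture already approximates it. I answer this question in total variation, for the standard tree prior with a fixed number $p$ of predictors, known error variance, $n$ regularly spread design points, and a fine splitting grid.

The distance between the laws of the data under BART and under its GP limit has exact order $\min(1,m_*/m)$, where $m_*\asymp n^{3/4}(\log n)^{(p-1)/2}$. So for $m\gg m_*$ one GP is enough. For $m\ll m_*$, with $m$ above a power of $\log n$, the logarithm of the number of Normal components needed is $\min(m,n/m)$ up to logarithmic factors, even if their means and covariances are arbitrary. Across the threshold the number of components thus falls from $\exp(n^{1/4+o(1)})$ to one.

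The same holds, on average, for posterior predictions of a test set of size proportional to $n$; there the count of components requires $m$ to exceed $\sqrt n$ by a power of $\log n$. For a fixed smooth regression function, the BART and GP predictive distributions merge once $m$ exceeds $n^{3/4}$ by a power of $\log n$.

## 1 Introduction

**BART.** BART (Chipman, George and McCulloch 2010) models a regression function as a sum of $m$ independent random decision trees with Normal leaf values. Given the tree structures, this sum is a Gaussian process. The prior is therefore a mixture of GPs with one component per forest (Hahn, Murray and Carvalho 2020). As $m\to\infty$ it tends to a single GP (Linero 2017).

**BART vs. simple Normal mixtures.** Petrillo (2024) computed the kernel of that limit and tested it on real data. The plain limit lost to BART, but tuning three hyperparameters closed most of the gap. He ended by asking whether the enormous mixture is needed at all, or whether a simple Normal mixture would approximate the prior. A positive answer would replace MCMC over forests with linear algebra and a low-dimensional integral. The central limit theorem cannot decide the matter, because it holds the sample size fixed, and larger samples resolve finer details of the prior.

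**Earlier work.** McCartan and Huang (2026) prove weak convergence to the GP for symmetric trees and identify its Hilbert space. They also show that ridge regression on about $n^{1/3}$ random trees attains the minimax rate over that space. Those results do not measure the distance between BART and its limit.

Celli and Peccati (2025) bound the total variation distance between a conditionally Gaussian vector and a Gaussian one. Their bounds give the rate $1/m$ on a fixed set of inputs, with constants that depend on the number of inputs and on the limiting covariance. Ma, Wu and Yang (2024) determine how many components are needed to approximate univariate Normal location mixtures. To my knowledge, neither the total variation threshold in $m$ nor the size of an approximating mixture was known for BART.

I borrow three classical devices: the truncated second moment method (see Ingster and Suslina 2003), sparse grids (Smolyak 1963), and soft covering (Wyner 1975; Cuff 2013).

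**Summary of the results.** Section 2 gives the assumptions: fixed $p$, known error variance, and a regular design and grid. In Section 3 I find the exact order of the distance between BART and its GP limit, with data drawn from the model. I also prove that their predictions merge at a fixed smooth regression function when $m$ is slightly above $n^{3/4}$. In Section 4 I count, up to logarithmic factors in the exponent, the components of the smallest Normal mixture that approximates BART. For $m=n^u$ with $0<u<3/4$, no GP model with a bounded number of smoothly acting hyperparameters approximates the prior law of the data. For $u>3/4$ no hyperparameter is needed.

## 2 Theory

### 2.1 The BART prior

**Trees.** Fix $\alpha\in(0,1]$, $\beta>0$, and a finite set of cutpoints $S_i\subset(0,1)$ on each axis $i=1,\dots,p$. A cutpoint is available at a node if it lies strictly inside the node's range on its axis. A node at depth $d$ that has available cutpoints splits with probability $\alpha/(1+d)^\beta$. It picks an axis uniformly among those with available cutpoints, and then an available cutpoint $s$ uniformly. Its children receive $x_i\le s$ and $x_i>s$. This is the standard prior, with no limit on depth.

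**Data.** The leaf values of $m$ independent trees are i.i.d. $\mathcal N(0,1/m)$. The vector $y\in\mathbb R^n$ is the sum of the trees at $\mathbf x_1,\dots,\mathbf x_n\in[0,1]^p$, plus independent $\mathcal N(0,\sigma^2)$ errors with $\sigma$ known.

A box is a product of intervals. Write $|B|$ for its volume and $\mathbf 1_B\in\mathbb R^n$ for its indicator on the design. For a tree $T$ with $|T|$ leaves, set
$$K_T=\sum_{B\text{ leaf of }T}\mathbf 1_B\mathbf 1_B^\top,\qquad K=\mathbb EK_T,\qquad \Sigma=K+\sigma^2I .$$
The entries of $K$ are given by the kernel of Petrillo (2024, th. 1). The laws of $y$ given the forest $\mathbf T$, under BART, and under the GP limit are respectively
$$P_{\mathbf T}=\mathcal N\Big(0,\ \sigma^2I+\frac1m\sum_{j=1}^mK_{T_j}\Big),\qquad P=\mathbb EP_{\mathbf T},\qquad Q=\mathcal N(0,\Sigma).$$

### 2.2 Assumptions

The points are divided into a training set, possibly empty, and a test set, so that $y=(y_{\rm tr},y_{\rm te})$. Let $\mu_i$ be the uniform distribution on $S_i$, and let $L=\log n$.

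**Definition 1.** The design and grid are *regular* with constant $\kappa$ if:

- **(D1)** $|\mathcal I|/\kappa\le\mu_i(\mathcal I)\le\kappa|\mathcal I|$ for every axis and every interval $\mathcal I\subseteq[0,1]$ of length at least $n^{-2/3}$.
- **(D2)** Every box $B\subseteq[0,1]^p$ contains at most $\kappa(n|B|+L)$ design points.
- **(D3)** There are weights $\omega_a\in[0,\kappa]$, zero on the training set, such that for every such box
$$\Big|\sum_{\mathbf x_a\in B}\omega_a-n|B|\Big|\le\kappa L\big(1+\sqrt{n|B|}\big).$$

These conditions hold with probability tending to one in the usual setting (Section A.2). There the points are i.i.d. with a density bounded away from $0$ and $\infty$, and the test set is a fixed positive fraction of them. The cutpoints are either the midpoints between observed values or at least $n$ equally spaced points.

Define
$$R=\frac{\sqrt n}{\sigma},\qquad m_*=R^{3/2}(\log R)^{(p-1)/2},\qquad \Lambda=L^{9p+11}.$$

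**Standing assumptions.** The numbers $p,\alpha,\beta,\kappa$ are fixed, the design and grid are regular, $\sigma\ge1/\kappa$, and $R\ge\Lambda^3$. Any fixed $\sigma$ is allowed. Constants $c,C>0$ depend only on $p,\alpha,\beta,\kappa$, and $n$ is large enough in terms of them. Limits are for $n\to\infty$, with $m$ and $\sigma$ free to depend on $n$.

### 2.3 Distance between regression methods

A *predictive rule* $\Pi$ measurably assigns to each $y_{\rm tr}$ a law $\Pi(\cdot\mid y_{\rm tr})$ for $y_{\rm te}$. Its distance from BART is
$$d(\Pi)=\mathbb E_P\,\mathrm{TV}\big(P(\cdot\mid y_{\rm tr}),\Pi(\cdot\mid y_{\rm tr})\big)=\mathrm{TV}(P,P_{\rm tr}\otimes\Pi)\in[0,1].$$
I write $d(Q)$ for the distance of GP regression, which is the rule $Q(\cdot\mid y_{\rm tr})$. With an empty training set, $d$ compares prior laws of the data.

## 3 Distance between BART and its GP limit

**Theorem 1.** *Under the standing assumptions:*

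1. *For every $m\ge1$,*
$$c\min(1,m_*/m)\le d(Q)\le C\min(1,m_*/m).$$
2. *If $m/m_*\to0$, then $d(Q)\to1$.*
3. *If $R\Lambda\le m\le m_*$, the expected excess log-loss of the GP on the whole test set satisfies*
$$c\Big(\frac{m_*}{m}\Big)^2\le\mathbb E_P\log\frac{dP(y_{\rm te}\mid y_{\rm tr})}{dQ(y_{\rm te}\mid y_{\rm tr})}\le C\Big(\frac{m_*}{m}\Big)^2 .$$

*Proof.* See Section A.8. ∎

The intuition is as follows. The data resolve boxes of volume $1/R$, and there are $D\asymp R(\log R)^{p-1}$ dyadic boxes of that volume. Each receives about $m/R$ corners of leaves. The randomness of this count gives the local contrast an excess kurtosis of order $R/m$. Pooling the boxes detects it when $\sqrt D\,R/m\asymp m_*/m$ is large.

Part 3 shows that the two models can be almost perfectly distinguishable while their log-loss per test point is almost the same. The threshold also rises as the noise falls. This agrees qualitatively with Petrillo's finding that the GP trails BART mostly on low-noise datasets.

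Theorem 1 averages over data drawn from BART. At the cost of logarithmic factors, its positive part also holds for a fixed regression function.

**Theorem 2.** *Under the standing assumptions, let $f\in C^p([0,1]^p)$ be fixed. Let the training responses be $f(\mathbf x_a)$ plus independent $\mathcal N(0,\sigma^2)$ errors. If $m\ge R^{3/2}\Lambda$, then*
$$\mathrm{TV}\big(P(\cdot\mid y_{\rm tr}),Q(\cdot\mid y_{\rm tr})\big)\to0\quad\text{in probability.}$$

*Proof.* See Section A.9. ∎

## 4 Approximation of BART by Normal mixtures

**Definition 2.** Let $d_N$ be the infimum of $d(\Pi)$ over rules that give, for each $y_{\rm tr}$, a mixture of at most $N$ Normal laws. The weights, means and covariances may depend in any measurable way on the design and the training data.

Already $N=1$ covers every GP regression whose kernel is fitted to the training data and plugged in, however many parameters the fit has.

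**Theorem 3.** *Under the standing assumptions, let $m/m_*\to0$ and set*
$$H=\min\Big(m,\frac{n}{\sigma^2m}\Big).$$

1. *Suppose that the training set is empty, or that $m\ge R\Lambda$. If $\log(2N)\le H/\Lambda^5$, then $d_N\to1$.*
2. *If $\log N\ge H\Lambda$, then $d_N\to0$.*

*Proof.* See Section A.10. ∎

**The transition.** Fix $\sigma$ and $\varepsilon\in(0,1)$, take an empty training set, and let $N_\varepsilon$ be the least $N$ with $d_N\le\varepsilon$. For $m=n^{u+o(1)}$, Theorems 1 and 3 give:

| Number of trees | $\log N_\varepsilon$ |
|---|---|
| $0<u\le1/2$ | $n^{u+o(1)}$ |
| $1/2<u<3/4$ | $n^{1-u+o(1)}$ |
| $u>3/4$ | $0$ |

The last two rows also hold with training data. The complexity peaks near $\sqrt n$ trees and then declines, but it does not decline to zero. Just below the threshold, $\log N_\varepsilon$ is still $n^{1/4+o(1)}$.

The jump comes from two different costs. *Detecting* a kurtosis $R/m$ in $D$ coordinates requires $D(R/m)^2\gg1$. *Producing* it requires Normal components at squared distance about $DR/m$ from the limit. The second quantity is still of order $\sqrt D$ when the first drops to one.

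**Simple mixtures.** Call a rule *$k$-parametric* if, for $y_{\rm tr}$ outside a set of vanishing probability, it is an arbitrary mixture of Normal laws indexed by $\theta\in[0,1]^k$, with the laws at $\theta$ and $\theta'$ within $n^\kappa\|\theta-\theta'\|_\infty$ in total variation.

Rounding $\theta$ to a mesh $n^{-\kappa-1}$ changes $d$ by $o(1)$ and leaves $\log(2N)\le C(k+1)L$. So, in the setting of Theorem 3.1, every $k$-parametric rule with $k+1\le H/\Lambda^6$ has $d\to1$. For fixed $\sigma$ and $n^{1/4}\le m\ll m_*$, approximating the prior law of the data therefore takes at least $n^{1/4-o(1)}$ hyperparameters.

## 5 Conclusions

**Results.** Under the standing assumptions, BART is indistinguishable from its GP limit exactly when $m\gg m_*$. With polynomially many trees and $m\ll m_*$, its prior law is asymptotically singular to every simple Normal mixture. In that range, whatever success a tuned GP has does not come from reproducing the BART prior.

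**Limitations.** The error variance is known, and a grid with a bounded number of cutpoints is not covered. The constants depend on $p$, so the theorems do not locate the threshold numerically for a given dataset. Total variation on a large test set is a strict criterion, and a large distance need not mean a large difference in RMSE. I prove no converse to Theorem 2.

**Extensions.** Three questions remain open:

- What are the exact logarithmic factors in Theorem 3?
- Does its lower bound hold with training data when $m<R\Lambda$?
- Can a few hyperparameters per predictor lower the threshold when $p$ grows with $n$?

## References

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Celli, L. and G. Peccati (2025). Entropic bounds for conditionally Gaussian vectors and applications to neural networks. arXiv:2504.08335.

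Chipman, H., E. George and R. McCulloch (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.* 4.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59.

Hahn, P. R., J. Murray and C. Carvalho (2020). Bayesian regression tree models for causal inference (with discussion). *Bayesian Anal.* 15.

Ingster, Y. and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Linero, A. (2017). A review of tree-based Bayesian methods. *Commun. Stat. Appl. Methods* 24.

Ma, Y., Y. Wu and P. Yang (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

McCartan, C. and M. Huang (2026). Seeing the forest for the trees: the Gaussian process limit of BART. arXiv:2607.28844.

Petrillo, G. (2024). On the Gaussian process limit of Bayesian Additive Regression Trees. arXiv:2410.20289.

Smolyak, S. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4.

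Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wyner, A. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

## A Proofs

### A.1 Notation and tools

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. Put $\eta=m_*/m$, $\ell=RL^{3p+2}$, and
$$A_j=\Sigma^{-1/2}K_{T_j}\Sigma^{-1/2},\qquad\bar A=\mathbb EA_j,\qquad\Delta_k=\frac1m\sum_{j\le k}(A_j-\bar A),\qquad\Delta=\Delta_m .$$
Given the forest, $\Sigma^{-1/2}y\sim\mathcal N(0,I+\Delta)$. Since $\|K_T\|\le n$ and $\sigma\ge1/\kappa$,
$$\|A_j\|\le Cn,\qquad \frac I{Cn}\preceq I-\bar A\preceq I+\Delta\preceq CnI. \tag{1}$$

I use the Efron–Stein, bounded differences, Gaussian Poincaré and Gaussian concentration inequalities in their standard forms (Boucheron, Lugosi and Massart 2013). I also use the following three results.

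- *Matrix Bernstein* (Tropp 2012). If $X_j$ are independent centered symmetric $n\times n$ matrices with $\|X_j\|\le b$ and $\|\sum\mathbb EX_j^2\|\le v$, then $\Pr(\|\sum X_j\|>t)\le2n\exp(-t^2/(2v+2bt/3))$.
- *Talagrand–Bousquet* (Boucheron, Lugosi and Massart 2013, th. 12.5). Let $X_1,\dots,X_m$ be i.i.d. centered Euclidean vectors with $|X_j|\le b$ and covariance of norm at most $v$. With probability at least $1-e^{-s}$, $|\sum X_j|\le2\mathbb E|\sum X_j|+C\sqrt{mvs}+Cbs$.
- *Carbery–Wright* (2001). A polynomial $Y$ of degree at most two in a Normal vector satisfies $\Pr(|Y|\le t)\le C\,t^{1/2}(\mathbb EY^2)^{-1/4}$.

### A.2 Random designs are regular

Let $g$ be the density, and set $\omega_a=n/(n_{\rm te}\,g(\mathbf x_a))$ on the test set. The sum in (D3) has bounded terms, mean $n|B|$, and variance at most $Cn|B|$. Bernstein's inequality and a union bound give (D3) for all boxes with endpoints in $n^{-1}\mathbb Z$. Any box lies between two such boxes whose volumes differ by at most $2p/n$, so (D3) follows.

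The same argument without weights gives (D2). It also shows that every interval $\mathcal I$ of length at least $n^{-2/3}$ contains order $n|\mathcal I|$ observed values. This gives (D1) for midpoints. For equally spaced cutpoints (D1) is immediate.

### A.3 Corners of the trees

For $\tau\subseteq\{1,\dots,p\}$ let $\mu_\tau=\bigotimes_{i\in\tau}\mu_i$. A *corner of type $\tau$* is a point $u\in\prod_{i\in\tau}S_i$. Let $\phi_u\in\mathbb R^n$ be the indicator of its orthant $\{x_i>u_i\text{ for all }i\in\tau\}$. Define $\Phi_\tau:L^2(\mu_\tau)\to\mathbb R^n$ by $\Phi_\tau a=\int a(u)\phi_u\,d\mu_\tau$.

The indicator of a leaf is $\prod_i(1\{x_i>l_i\}-1\{x_i>r_i\})$, with some endpoints possibly infinite. Expanding the product gives a signed sum of at most $2^p$ vectors $\phi_u$. I call these $u$ the corners of the leaf, and set
$$\nu(u)=\mathbb E\big[\,|T|\cdot\#\{\text{leaves of }T\text{ with corner }u\}\big].$$

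**Lemma 1.**

(a) $\Pr(|T|>s)\le Ce^{-cs}$.

(b) For $u$ of type $\tau$, $\nu(u)\le C\mu_\tau(u)\prod_{i\in\tau}\rho_i(u_i)$, where $\int\rho_i^2\,d\mu_i\le C$ and $\rho_i\le C$ on $[1/4,3/4]$.

(c) For $\tau\neq\emptyset$ there are disjoint events, one for each $u$ of type $\tau$ and of probability at least $c\mu_\tau(u)$, on which the orthant of $u$ is a leaf. For every $\tau$, $K\succeq c\,\Phi_\tau\Phi_\tau^*$.

*Proof.* (a) Beyond a fixed depth the splitting probability is at most $1/4$. So $T$ is dominated by a bounded number of subcritical binary Galton–Watson trees, whose sizes have exponential tails. The same bound holds for the subtree below any node.

(b) Consider uniform nested cuts on one axis, always keeping the side that contains a marked cutpoint. Suppose that $l-1$ cutpoints lie to its left and $r-1$ to its right. Let $q_e(l,r)$ be the probability that it is chosen at step $e+1$. Then $q_0=1/(l+r-1)$ and
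$$q_{e+1}(l,r)=\frac{\sum_{l'<l}q_e(l',r)+\sum_{r'<r}q_e(l,r')}{l+r-1}.$$
Let $h(l,r)=(lr)^{-1/4}(l+r)^{-1/2}$. From $l'+r\ge(l'/l)(l+r)$ I get $\sum_{l'<l}h(l',r)\le4l\,h(l,r)$, and symmetrically in $r$. Induction gives $q_e\le2\cdot8^eh$.

For the whole grid, $h\le\mu_i(u_i)\rho_i(u_i)$, where $\rho_i=(t(1-t))^{-1/4}$ and $t=\operatorname{rank}(u_i)/(|S_i|+1)$. This function has $\int\rho_i^2\,d\mu_i\le C$, and it is bounded on $[1/4,3/4]$ by (D1).

Now fix the axes and directions of a root-to-leaf path of length $d$, for which there are $(2p)^d$ choices. The probability of the path with specified cutpoints is at most $(d!)^{-\beta}$ times the product of the reciprocal numbers of available cutpoints. This product factorizes over axes. Its sum over the choices of cutpoints that include every $u_i$ is at most $8^d\mu_\tau(u)\prod\rho_i(u_i)$. Given the path, $\mathbb E|T|\le C(d+1)$. The claim follows because $\sum_d(d+1)(16p)^d(d!)^{-\beta}<\infty$.

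(c) Require the rightmost path to split once on each axis of $\tau$, in increasing order, at the cutpoints $u_i$, and then to stop. This gives the events and the matrix inequality for $\tau\ne\emptyset$. For $\tau=\emptyset$, use $\mathbf 1\mathbf 1^\top\preceq|T|K_T$. ∎

### A.4 Overlap between two trees

**Lemma 2.** For independent copies $A,A'$ of $A_1$,
$$\mathbb Ee^{\operatorname{tr}A/\ell}\le2,\qquad\mathbb E[(\operatorname{tr}AA')^2]\le Cm_*^2 .$$

*Proof.* Let $\psi_u=\Sigma^{-1/2}\phi_u$. The trace $\operatorname{tr}AA'$ is the sum of $(\mathbf 1_B^\top\Sigma^{-1}\mathbf 1_{B'})^2$ over pairs of leaves. Expanding into corners and using Cauchy–Schwarz gives
$$\mathbb E[(\operatorname{tr}AA')^2]\le C\sum_{u,u'}\nu(u)\nu(u')\langle\psi_u,\psi_{u'}\rangle^4=C\Big|\sum_u\nu(u)\psi_u^{\otimes4}\Big|^2. \tag{2}$$
By the triangle inequality I may treat one type at a time. The empty type contributes $O(1)$ by Lemma 1(c). Fix a nonempty $\tau$, number its axes $1,\dots,q$, and let $J=\lceil\log_2R\rceil$.

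**Decomposition of an orthant.** For $0\le j\le J$, let $\mathcal I_j(s)$ be the dyadic interval of length $2^{-j}$ containing $s$, and put $\mathcal I_{-1}=[0,1]$. On axis $i$ define
$$e_{j,s}=\frac{1_{\mathcal I_j(s)}}{\mu_i(\mathcal I_j(s))},\qquad e_{-1,s}=0,\qquad d_{j,s}=e_{j,s}-e_{j-1,s}.$$
These are martingale differences in $L^2(\mu_i)$. So $\langle d_{j,s},d_{j',s'}\rangle$ vanishes unless $j=j'$ and $\mathcal I_{j-1}(s)=\mathcal I_{j-1}(s')$. By (D1), its modulus is at most $C2^j$.

For multi-indices $j$ with sum $|j|$, set
$$a_u=\sum_{|j|\le J}\bigotimes_i d_{j_i,u_i},\qquad r_u=\phi_u-\Phi_\tau a_u .$$
The function $F_{i,j}(\mathbf x)=\int1\{x_i>s\}e_{j,u_i}(s)\,d\mu_i(s)$ lies in $[0,1]$ and equals $1\{x_i>u_i\}$ when $x_i\notin\mathcal I_j(u_i)$. Telescoping one axis at a time,
$$r_u=\sum_{k=1}^q\ \sum_{j_1+\dots+j_k=J}\Big[\prod_{i<k}(F_{i,j_i}-F_{i,j_i-1})\Big]\big(1\{x_k>u_k\}-F_{k,j_k}\big)\prod_{i>k}1\{x_i>u_i\}.$$
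Hence $|r_u|\le q\sum_{|j|=J}\mathbf 1_{B_j(u)}$ entrywise, where $B_j(u)=\{\mathbf x:x_i\in\mathcal I_{j_i-1}(u_i),\ i\in\tau\}$.

Put $\theta_u=(a_u,r_u/\sigma)$. The map $(a,r)\mapsto\Sigma^{-1/2}(\Phi_\tau a+\sigma r)$ sends $\theta_u$ to $\psi_u$, and has norm at most $C$ by Lemma 1(c). So I may replace $\psi_u$ with $\theta_u$ in (2), losing a constant.

**Inner products.** Given $u,u'$, let $k_i$ be the largest $j\le J$ with $\mathcal I_{j-1}(u_i)=\mathcal I_{j-1}(u_i')$. Then
$$|\langle a_u,a_{u'}\rangle|\le C\sum_{g\le k,\ |g|\le J}2^{|g|}.$$
For $|j|=|j'|=J$, the boxes $B_j(u)$ and $B_{j'}(u')$ meet only if $g=j\wedge j'\le k$. Their intersection then has volume at most $C2^{|g|-2J}$. Each $g$ arises from at most $(J-|g|+1)^{2q}$ pairs. Using (D2) and $n/\sigma^2\le4^J$,
$$|\langle\theta_u,\theta_{u'}\rangle|\le C\sum_{g\le k,\ |g|\le J}2^{|g|}(J-|g|+1)^{2q}+CL^{2p+1}.$$
Write $t=\big||k|-J\big|$. At most $(t+e+1)^q$ indices $g\le k$ have $|g|=\min(|k|,J)-e$, and for them $J-|g|\le t+e$. Summing over $e\ge0$,
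$$|\langle\theta_u,\theta_{u'}\rangle|\le C2^{\min(|k|,J)}(1+t)^{3q}+CL^{2p+1}. \tag{3}$$

**Conclusion.** For fixed $u$, a given $k$ occurs on a set of $u'$ of measure at most $C2^{-|k|}$. Therefore
$$\int\langle\theta_u,\theta_{u'}\rangle^4d\mu_\tau(u')\le C\sum_{s\ge0}(s+1)^{q-1}2^{4\min(s,J)-s}(1+|s-J|)^{12q}+CL^{8p+4}\le C8^JJ^{q-1}.$$
Let $\rho=\prod\rho_i$. Insert Lemma 1(b) in (2) and use $2\rho(u)\rho(u')\le\rho(u)^2+\rho(u')^2$. This proves the second claim.

By (3), $|\psi_u|^2\le CRL^{3p+1}$, so $\operatorname{tr}A\le C|T|\ell/L$. Lemma 1(a) gives the first claim. ∎

### A.5 Second moment of the likelihood ratio

For an event $\mathcal G$ determined by the forest, let $\mathcal L_{\mathcal G}=\mathbb E[1_{\mathcal G}\,dP_{\mathbf T}/dQ]$.

**Lemma 3.** Let $m\ge R\Lambda$. There are an event $\mathcal E$ and a variable $U\ge0$, both determined by the forest, with $\Pr(\mathcal E^c)\le(mn)^{-5}$ and $\mathbb EU\le C\eta^2$, such that
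$$\int\mathcal L_{\mathcal G}^2\,dQ\le\mathbb E[1_{\mathcal G}e^U]\qquad\text{for every }\mathcal G\subseteq\mathcal E .$$

*Proof.* With large constants $C'$ and $C''$, set
$$\lambda=\log(mn),\qquad\bar\ell=C'\ell\lambda,\qquad\delta=C''\sqrt{\bar\ell\lambda/m}.$$
Since $m\ge R\Lambda$, I have $\delta\to0$ and $\bar\ell\delta\le R$.

Let $\mathcal E_k$ be the event that $\operatorname{tr}A_j\le\bar\ell$ and $\|\Delta_j\|\le\delta$ for all $j\le k$, and let $\mathcal E=\mathcal E_m$. By Lemma 2, the event $\operatorname{tr}A>\bar\ell$ has probability at most $(mn)^{-30}$, and discarding it changes $\bar A$ by at most $(mn)^{-10}$ in trace norm. Also $\mathbb E[A^2;\operatorname{tr}A\le\bar\ell]\preceq\bar\ell\bar A$. Matrix Bernstein and a union bound over $j$ give the bound on $\Pr(\mathcal E^c)$.

For two forests in $\mathcal E$, Gaussian integration gives
$$\int\frac{dP_{\mathbf T}}{dQ}\frac{dP_{\mathbf T'}}{dQ}\,dQ=\det(I-\Delta\Delta')^{-1/2}. \tag{4}$$
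Fix $\Delta'$ with $\|\Delta'\|\le\delta$, and reveal the first forest one tree at a time. Let $Y_k=1_{\mathcal E_k}\det(I-\Delta_k\Delta')^{-1/2}$.

On $\mathcal E_k$, the matrix $M=\Delta'(I-\Delta_k\Delta')^{-1}$ is symmetric, with $\|M\|\le2\delta$ and $\|M-\Delta'\|\le2\delta^3$. With $X=(A_{k+1}-\bar A)M/m$,
$$I-\Delta_{k+1}\Delta'=(I-X)(I-\Delta_k\Delta').$$
If $\operatorname{tr}A_{k+1}\le\bar\ell$, then $\|X\|_1\le4R/m\le1/2$, and so
$$\det(I-X)^{-1/2}=1+\tfrac12\operatorname{tr}X+\tfrac14\operatorname{tr}X^2+\tfrac18(\operatorname{tr}X)^2+O(R^3/m^3). \tag{5}$$

On symmetric matrices define the nonnegative quadratic form
$$\mathcal Q(M)=\mathbb E\big[(\operatorname{tr}AM)^2+\operatorname{tr}AMAM\big]\le C\ell^2\|M\|^2 .$$
Average (5) over the new tree. Removing the restriction $\operatorname{tr}A_{k+1}\le\bar\ell$ from the polynomial terms costs at most $m^{-10}$. The linear term then vanishes. Centering $A$ only decreases the means of the two quadratic terms, which together are at most $\mathcal Q(M)/(4m^2)$. Moreover,
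$$\mathcal Q(M)\le2\mathcal Q(\Delta')+C\ell^2\delta^6,\qquad\ell^2\delta^6\le C(\bar\ell\delta)^3/m\le CR^3/m .$$
Hence
$$\mathbb E[Y_{k+1}\mid T_1,\dots,T_k]\le Y_k\exp\Big(\frac{\mathcal Q(\Delta')}{2m^2}+\frac{CR^3}{m^3}\Big).$$
Iterating and using (4) proves the claimed inequality with $U=\mathcal Q(\Delta)/(2m)+CR^3/m^2$.

Finally, $AA'$ has nonnegative eigenvalues, so $\operatorname{tr}AA'AA'\le(\operatorname{tr}AA')^2$. By Lemma 2, $\mathbb E\mathcal Q(\Delta)\le\mathbb E\mathcal Q(A')/m\le Cm_*^2/m$. ∎

When $\eta\le1$, take $\mathcal G=\mathcal E\cap\{U\le1\}$. Markov's inequality and $e^U\le1+2U$ on $\mathcal G$ give
$$\Pr(\mathcal G^c)\le C\eta^2,\qquad\int(\mathcal L_{\mathcal G}-1)^2dQ\le C\eta^2,\qquad\mathrm{TV}(P,Q)\le C\eta. \tag{6}$$

**Remark.** The argument uses only that the $A_j$ are i.i.d. and positive semidefinite, that $\|\bar A\|\le C$, and that Lemma 2 holds up to constants. For any such matrices with $\eta\le1$, the mixture of $\mathcal N(0,I+\Delta)$ over the event $\mathcal G$ is within $C\eta$ of $\mathcal N(0,I)$.

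### A.6 Local contrasts

**Lemma 4.** There are $D\asymp R(\log R)^{p-1}$ vectors $w_b\in\mathbb R^n$ with the following properties.

(a) Under $Q$, the vector $Z=(w_b^\top y)_b$ is independent of $y_{\rm tr}$. Its entries have unit variance, and its covariance matrix has norm at most $C$.

(b) The variables $X_b=w_b^\top K_Tw_b$ satisfy $\mathbb EX_b\le1$ and $\Pr(X_b\ge c_1R)\ge c_1/R$, for a constant $c_1>0$.

*Proof.* Let $\Gamma$ be a large constant, and let $v$ be the power of two in $(1/(2\Gamma R),1/(\Gamma R)]$. Let $b$ range over the dyadic boxes in $[1/4,3/4]^p$ that have volume $v$ and all sides at most $v^{1/(2p)}$. There are order $v^{-1}(\log R)^{p-1}$ of them. Write $\mu$ and $\Phi$ for $\mu_\tau$ and $\Phi_\tau$ with $\tau=\{1,\dots,p\}$.

For a dyadic interval on axis $i$, take the Haar function that is a positive constant on its left half and a negative constant on its right half, with mean zero and norm one in $L^2(\mu_i)$. Let $h_b$ be the product of these functions over the sides of $b$. The $h_b$ are orthonormal, and $|h_b|\asymp v^{-1/2}$ on $b$ by (D1).

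Let $\Omega=\Sigma^{-1}-(\Sigma_{\rm tr}^{-1}\oplus0)$. The matrix $\Sigma^{1/2}\Omega\Sigma^{1/2}$ is an orthogonal projection, and $\Omega y$ is independent of $y_{\rm tr}$ under $Q$. Define
$$g_b=\Phi h_b,\qquad s_b^2=g_b^\top\Omega g_b,\qquad w_b=\Omega g_b/s_b .$$
The main step is to show that $s_b\ge c$. Until $\Gamma$ is chosen, constants do not depend on it.

**A probe on the test set.** Let $\chi$ be the product, over the sides of $b$, of the functions equal to $-1,1,1,-1$ on the four quarters of the side and to zero elsewhere. Set $\tilde w_a=\omega_a(\chi(\mathbf x_a)-t)1\{\mathbf x_a\in b\}$, with $t$ chosen so that the entries sum to zero. Since $nv/L^2\to\infty$, (D3) gives $t=O(L/\sqrt{nv})$, $|\tilde w|^2\le Cnv$, and
$$\tilde w^\top\mathbf 1_B=n\int_B\chi+O(L\sqrt{nv})\qquad\text{for every box }B. \tag{7}$$
On each side, the integral of the pattern over $(s,1]$, as a function of $s$, is a positive tent on the left half and a negative tent on the right half. Its sign matches that of the Haar function. So (D1) and (7) give
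$$\tilde w^\top g_b=\int(\tilde w^\top\phi_u)h_b(u)\,d\mu\ge cnv^{3/2}.$$

A leaf $B$ has $\tilde w^\top\mathbf 1_B=0$ unless one of its endpoints lies in the corresponding side of $b$. By Lemma 1(b), the expected number of such leaves is at most $Cv^{1/(2p)}$. The integral in (7) has modulus at most $v$, and it vanishes unless $B$ has a corner of full type in $b$. The expected number of those leaves is at most $Cv$. Therefore
$$\tilde w^\top K\tilde w\le C\big(n^2v^3+L^2nv^{1+1/(2p)}\big)\le Cn^2v^3 .$$
The last step holds for large $n$, because $nv^2\ge(2\kappa\Gamma)^{-2}$ and $L^2v^{1/(2p)}\to0$.

**Removing the training set.** The entries of $g_b$ vanish outside $b$ and are $O(\sqrt v)$. By (D2), $|g_b|/\sigma\le CRv\le C/\Gamma$. Since $\tilde w$ vanishes on the training set, Cauchy–Schwarz for $K$ gives
$$\tilde w^\top\Sigma\Omega g_b=\tilde w^\top g_b-\tilde w^\top K(\Sigma_{\rm tr}^{-1}\oplus0)g_b\ge\tilde w^\top g_b-(\tilde w^\top K\tilde w)^{1/2}\frac{|g_b|}\sigma\ge\Big(c-\frac C\Gamma\Big)nv^{3/2}.$$
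Fix $\Gamma$ so that the last factor is positive. Then $\tilde w^\top\Sigma\tilde w\le C(n^2v^3+\sigma^2nv)\le Cn^2v^3$. The inequality $(\tilde w^\top\Sigma\Omega g_b)^2\le(\tilde w^\top\Sigma\tilde w)\,s_b^2$ now gives $s_b\ge c$.

**The two properties.** Under $Q$, the covariance of $Z_b$ and $Z_{b'}$ is $\langle h_b,\Phi^*\Omega\Phi h_{b'}\rangle/(s_bs_{b'})$. Lemma 1(c) gives $\|\Phi^*\Omega\Phi\|\le C$, which proves (a). Also $\mathbb EX_b\le w_b^\top\Sigma w_b=1$.

The function $\xi(u)=w_b^\top\phi_u$ has $\int\xi^2d\mu\le C$ and $\int\xi h_b\,d\mu=s_b$. Let $\mathcal S=\{u:|\xi(u)|>\varepsilon/\sqrt v\}$. Splitting the second integral over $\mathcal S$ and its complement gives
$$c\le C\varepsilon+C\sqrt{\mu(\mathcal S)/v}.$$
So $\mu(\mathcal S)\ge cv$ for a small constant $\varepsilon$. By Lemma 1(c), with probability at least $cv$ the orthant of some $u\in\mathcal S$ is a leaf, and then $X_b\ge\varepsilon^2/v$. This proves (b). ∎

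### A.7 A bounded kurtosis statistic

Define
$$\gamma(z)=\cos(\sqrt2z)-2e^{-1/2}\cos z+e^{-1},\qquad S=\sum_b\gamma(Z_b).$$
For a standard Normal $\xi$, I have $\mathbb E\gamma(\xi)=\mathbb E\gamma'(\xi)=\mathbb E\gamma''(\xi)=0$. For every $V\ge0$,
$$\mathbb E\gamma(\sqrt V\xi)=(e^{-V/2}-e^{-1/2})^2\ge c\min(1,(V-1)^2). \tag{8}$$

Let $\mathbf e$ be the residual $y_{\rm te}-\mathbb E_Q[y_{\rm te}\mid y_{\rm tr}]$, standardized to be $\mathcal N(0,I)$ under $Q$. By Lemma 4(a), $Z$ is a linear function of $\mathbf e$ with norm at most $C$. So $S=s(\mathbf e)$, where $|\nabla s|\le C\sqrt D$ and $\|\nabla^2s\|\le C$.

**Lemma 5.** There is a constant $c_2>0$ such that, with $M_0=c_2D\min(1,R/m)$:

(a) Under $Q$, $\mathbb ES=0$ and $\mathbb Ee^{tS}\le e^{CDt^2}$ for all $t$.

(b) $\mathbb E_P[S1_{\mathcal G}]\ge M_0$ for every forest event $\mathcal G$ with $\Pr(\mathcal G^c)\le c_2$.

(c) $\operatorname{Var}_PS\le C(D+\ell^2/m)$.

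(d) If $\mathbf e\sim\mathcal N(a,\Xi^2)$ with $\Xi\succeq0$, then $\mathbb E|S|\le C(\sqrt D+k)$, where $k=|a|^2+\|\Xi-I\|_F^2$.

*Proof.* (a) This follows from (8) and Gaussian concentration.

(b) Fix $b$, and let $X_j$ be the value of $X_b$ for tree $j$. Given the forest, $Z_b$ is centered Normal with variance $V=1+m^{-1}\sum_j(X_j-\mathbb EX_j)$. By (8), it suffices to show
$$\Pr\big((V-1)^2\ge c\min(1,R/m)\big)\ge c .$$

If $m\ge R$, take an independent copy of the forest. By Lemma 4(b), each difference $X_j-X_j'$ has modulus at least $c_1R/2$ with probability at least $c_1/(2R)$. By Paley–Zygmund, $\sum(X_j-X_j')^2\ge cmR$ with probability at least $c$. Given the moduli, the signs are independent and symmetric. A second use of Paley–Zygmund gives $|V-V'|\ge c\sqrt{R/m}$ with probability at least $c$, which suffices.

If $m<R$, Markov's inequality gives $\Pr(X_j\ge c_1R)\le1/(c_1R)$. So with probability at least $c$, no $X_j$ reaches $c_1R$. Since $\mathbb E[X_j;X_j\ge c_1R]\ge c_1^2$, the conditional mean of $V$ on this event is at most $1-c_1^2/2$. As $V\ge0$, Markov's inequality gives $V\le1-c_1^2/4$ with conditional probability at least $c_1^2/4$.

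(c) Apply Efron–Stein to the error vector and to the $m$ trees with their leaf values. By Poincaré's inequality the errors contribute at most $CD$.

Let $\zeta$ be the contribution of one tree to $Z$, and let $Z^-=Z-\zeta$. Deleting that tree changes $S$ by $\sum_b\gamma'(Z_b^-)\zeta_b+O(|\zeta|^2)$. The vector $\zeta$ is independent of $Z^-$, and Lemmas 4(a) and 2 give
$$\mathbb E\zeta\zeta^\top\preceq\frac CmI,\qquad\mathbb E|\zeta|^4\le\frac{C\,\mathbb E(\operatorname{tr}A)^2}{m^2}\le\frac{C\ell^2}{m^2}.$$
So each tree contributes at most $C(D/m+\ell^2/m^2)$.

(d) Write $\mathbf e=\xi+\zeta$, with $\xi\sim\mathcal N(0,I)$ and $\zeta=a+(\Xi-I)\xi$. Then $\mathbb E|\zeta|^2=k$ and
$$s(\mathbf e)=s(\xi)+F+O(|\zeta|^2),\qquad F=\nabla s(\xi)\cdot\zeta .$$
Both $\mathbb E\nabla s(\xi)$ and $\mathbb E\nabla^2s(\xi)$ vanish, so integration by parts gives $\mathbb EF=0$. Poincaré's inequality gives $\mathbb E[\nabla s\nabla s^\top]\preceq CI$. Since $\nabla F=(\nabla^2s)\zeta+(\Xi-I)\nabla s$, a second use of it gives $\mathbb EF^2\le Ck$. Hence $\mathbb E|S|\le C(\sqrt D+\sqrt k+k)$, which proves (d). ∎

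When $m\ge R\Lambda$, I have $\ell^2/m\le R$, and the bounds become
$$M_0\asymp\sqrt D\,\eta,\qquad M_0\ge cR^2/m,\qquad\operatorname{Var}_PS\le CD. \tag{9}$$

### A.8 Proof of Theorem 1

Let $Q'=P_{\rm tr}\otimes Q(\cdot\mid y_{\rm tr})$, so that $d(Q)=\mathrm{TV}(P,Q')$. The vector $Z$ has the same law under $Q'$ and $Q$.

**Upper bound.** The triangle inequality gives $d(Q)\le2\,\mathrm{TV}(P,Q)$. For $\eta\le1$, apply (6).

**Lower bound for $m<R/L^3$.** With probability $1-o(1)$ the forest has at most $mL$ leaves. There are at most $(n+1)^{2p}$ distinct vectors $\mathbf 1_B$. So under $P$, the part of $Z$ due to the trees lies in a fixed union of $\exp(CmL^2)$ subspaces of dimension at most $mL$.

The part due to the errors is Normal. Its covariance has norm at most $C$ and trace $\sum_b(1-\mathbb EX_b)\le(1-c_1^2)D$. Thus the squared distance from $Z$ to the union is at most $(1-c_1^2/2)D$ with probability $1-o(1)$.

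Under $Q'$, $|Z|^2/D\to1$ in probability. By Gaussian concentration and a union bound, all projections of $Z$ on those subspaces have squared norm $O(mL^2)=o(D)$ with probability $1-o(1)$. So the squared distance is $(1-o(1))D$, and $d(Q)\to1$.

**Lower bound for $m\ge R/L^3$.** Couple $P$ and $Q'$ so that they differ with probability $d(Q)$. Cauchy–Schwarz gives
$$(\mathbb E_PS)^2\le d(Q)\big[(\mathbb E_PS)^2+2\operatorname{Var}_PS+2\operatorname{Var}_QS\big].$$
By Lemma 5,
$$d(Q)\ge\Big(1+C\,\frac{D+\ell^2/m}{M_0^2}\Big)^{-1}.$$
For $m<R\Lambda$ the fraction is at most $CL^{6p+7}\Lambda^2/R\to0$. For $m\ge R\Lambda$ it is at most $C/\eta^2$, by (9). This proves part 2. It also proves the lower bound of part 1 when $\eta$ exceeds any fixed positive constant.

**Lower bound for small $\eta$.** Take $\mathcal G$ from (6), and let $h=\mathbb E_Q[\mathcal L_{\mathcal G}\mid Z]-1$. With norms in $L^r(Q)$, Lemma 5 and Hölder's inequality give
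$$c\sqrt D\,\eta\le\mathbb E_Q[hS]\le\|h\|_{L^1}^{1/2}\|h\|_{L^2}^{1/2}\|S\|_{L^4}\le C\|h\|_{L^1}^{1/2}\sqrt{\eta D}.$$
So $\|h\|_{L^1}\ge c\eta$. It follows that $2d(Q)\ge\|h\|_{L^1}-\Pr(\mathcal G^c)\ge c\eta-C\eta^2$, which completes part 1.

**Log-loss.** The quantity in part 3 is $\mathrm{KL}(P\|Q')$. By the variational formula for relative entropy, it is at least $\sup_t(tM_0-CDt^2)\ge c\eta^2$.

By the chain rule it is at most $\mathrm{KL}(P\|Q)$. Partition $\mathcal E$ into the events $\mathcal G_k=\mathcal E\cap\{k\le U<k+1\}$, with probabilities $p_k$. Jensen's inequality and Lemma 3 give
$$\mathrm{KL}(P(\cdot\mid\mathcal G_k)\|Q)\le\log\Big(p_k^{-2}\int\mathcal L_{\mathcal G_k}^2dQ\Big)\le k+1+\log(1/p_k).$$
Also $p_k\log(1/p_k)\le kp_k+e^{-k}$. On $\mathcal E^c$, (1) gives $\mathrm{KL}(P_{\mathbf T}\|Q)\le Cn^2$. By convexity, $\mathrm{KL}(P\|Q)\le2\mathbb EU+C$, which is at most $C\eta^2$ because $\eta\ge1$. ∎

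### A.9 Proof of Theorem 2

Here constants may depend on $f$. I keep $\lambda,\bar\ell,\delta$ from Lemma 3. The hypothesis $m\ge R^{3/2}\Lambda$ gives $\eta\to0$ and
$$L^2\lambda\bar\ell^3/m^2\to0. \tag{10}$$

**Reduction of $f$.** The fundamental theorem of calculus gives
$$f(\mathbf x)=\sum_\tau\int_{[0,1]^\tau}\prod_{i\in\tau}1\{x_i>u_i\}\,\partial_\tau f(u,0)\,du,$$
where $\partial_\tau$ differentiates once along each axis of $\tau$. Divide each axis into intervals with lengths between $n^{-2/3}$ and $2n^{-2/3}$. In each resulting cell, spread the mass of $\partial_\tau f\,du$ uniformly over the corners in that cell.

This changes $f$ by $O(n^{-2/3})$ at every point, so it changes the law of $y_{\rm tr}$ by $o(1)$ in total variation. By (D1), the new vector of values is $\sum_\tau\Phi_\tau a_\tau$ with bounded $a_\tau$. By Lemma 1(c), I may therefore assume that the training mean is $K_{\rm tr}^{1/2}h_0$ with $|h_0|\le C$.

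**Change of measure.** Let $Q_0$ draw $y_{\rm tr}$ from this true law and then $y_{\rm te}$ from $Q(\cdot\mid y_{\rm tr})$. Let $P_0$ be the probability measure proportional to $(dP/dQ)\,Q_0$. Its conditional law given $y_{\rm tr}$ is $P(\cdot\mid y_{\rm tr})$. So the mean of the distance in the theorem is at most $2\,\mathrm{TV}(P_0,Q_0)$, and I show that this tends to zero.

Let $z=\Sigma^{-1/2}y$, and let $O$ be the isometry with $O^\top z=\Sigma_{\rm tr}^{-1/2}y_{\rm tr}$. Put
$$W=OK_{\rm tr}\Sigma_{\rm tr}^{-1}O^\top,\quad\Upsilon=(I-W)^{1/2},\quad h=Oh_0,\quad\tilde\Delta=W^{1/2}\Delta W^{1/2},\quad\Theta=(I+\Delta W)^{-1}\Delta .$$
Under $Q_0$, $z=W^{1/2}h+\Upsilon\xi$ with $\xi\sim\mathcal N(0,I)$. Completing the square shows that $P_0$ is the following mixture. The prior of the forest is reweighted by
$$\det(I+\tilde\Delta)^{-1/2}\cdot\exp\big(\tfrac12h^\top(I+\tilde\Delta)^{-1}\tilde\Delta h\big), \tag{11}$$
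and, given the forest,
$$\xi\sim\mathcal N\big(\Upsilon\Theta W^{1/2}h,\ I+\Upsilon\Theta\Upsilon\big). \tag{12}$$

**The reweighted trees are almost independent.** Let $\pi$ be the law of the forest reweighted by the determinant factor of (11) alone. By (1), adding the term $A_j/m$ to $\Delta$ multiplies $\det(I+\tilde\Delta)$ by a factor between $1$ and $n^{3|T_j|}$. So under $\pi$, the conditional density of one tree given the others is at most $n^C$ relative to its prior. Hence, with $C'$ large, all trees have $\operatorname{tr}A_j\le\bar\ell$ with $\pi$-probability $1-o(1)$.

Let $\pi_1$ be the prior of one tree, conditioned on $\operatorname{tr}A\le\bar\ell$ and reweighted by $\exp(-\operatorname{tr}(WA)/(2m))$. Its density on its support is $1+O(\bar\ell/m)$. So $\bar\Delta=\mathbb E_{\pi_1}A-\bar A$ satisfies
$$\|\bar\Delta\|\le C\bar\ell/m,\qquad\|\bar\Delta\|_1\le C\bar\ell^2/m,\qquad\|\bar\Delta\|_F\le C\bar\ell^{3/2}/m\to0 .$$
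Conditioned on all traces being at most $\bar\ell$, the law $\pi$ has density proportional to $e^r$ relative to $\pi_1^{\otimes m}$, where by (1)
$$0\le r=\tfrac12\big[\operatorname{tr}\tilde\Delta-\log\det(I+\tilde\Delta)\big]\le CL\min(\|\Delta\|_F^2,\bar\ell).$$

I now work under $\pi_1^{\otimes m}$. Let $r_0\ge0$ be a median of $r$. I claim that $\mathbb E|e^{r-r_0}-1|\to0$. Matrix Bernstein gives
$$\Pr(\|\Delta\|>t)\le e^{-ct^2m/\bar\ell}\qquad(\delta/2\le t\le1). \tag{13}$$
Consider three ranges of $\|\Delta\|$.

*Large values.* For symmetric $M$ with $\|M\|_F\le1$, I have $\mathbb E(\operatorname{tr}AM)^2\le\bar\ell\,\mathbb E\operatorname{tr}AM^2\le C\bar\ell$. By Talagrand–Bousquet, with probability at least $1-e^{-s}$,
$$\|\Delta\|_F^2\le C\Big(\frac{\bar\ell^2}m+\frac{\bar\ell s}m+\frac{\bar\ell^2s^2}{m^2}\Big),\qquad\text{and so}\qquad r\le CL\Big(\frac{\bar\ell^2}m+\frac{\bar\ell^{3/2}s}m\Big).$$
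By (10), $\mathbb Ee^{2r}\le2\exp(CL\bar\ell^2/m)$. Cauchy–Schwarz, (13) and (10) give $\mathbb E[e^r;\|\Delta\|>1/2]\to0$.

*Intermediate values.* Let $\delta\le t\le1/2$. On $\{\|\Delta\|\le t\}$, the function $r$ is $t$-Lipschitz in trace norm. Extend it to a $t$-Lipschitz function $r_t$ on all symmetric matrices. By bounded differences, $r_t$ is sub-Gaussian with variance proxy $t^2\bar\ell^2/m$. It equals $r$ with probability $1-o(1)$, so its mean is within $Ct\bar\ell/\sqrt m$ of $r_0$. Cauchy–Schwarz and (13) give
$$\mathbb E\big[e^{r-r_0};\ t/2<\|\Delta\|\le t\big]\le C\exp\big(Ct^2\bar\ell^2/m-ct^2m/\bar\ell\big).$$
By (10), the sum of these bounds over dyadic $t\ge\delta$ tends to zero.

*Small values.* At $t=\delta$ the variance proxy tends to zero by (10). So $\mathbb E|e^{r_\delta-r_0}-1|\to0$.

The claim follows, and with it $\mathrm{TV}(\pi,\pi_1^{\otimes m})\to0$. The second factor of (11) is at most $e^{|h|^2/2}$, and it is $1+o(1)$ when $\|\Delta\|\le\delta$. So the law of the forest under $P_0$ is also within $o(1)$ of $\pi_1^{\otimes m}$.

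**Return to Lemma 3.** With probability $1-o(1)$, both $\|\Delta\|\le\delta$ and $\|\Delta\|_F\le L\bar\ell/\sqrt m$. Then the mean in (12) tends to zero, and by (10)
$$\|\Theta-(\Delta-\bar\Delta)\|_F\le2\delta\|\Delta\|_F+\|\bar\Delta\|_F\to0 .$$
By Pinsker's inequality, (12) is then within $o(1)$ of $\mathcal N(0,I+\Upsilon(\Delta-\bar\Delta)\Upsilon)$.

The matrix $\Upsilon(\Delta-\bar\Delta)\Upsilon$ is the centered average of the i.i.d. matrices $\Upsilon A_j\Upsilon$. These satisfy the conditions of the Remark in Section A.5. Indeed, $\pi_1$ has density at most $2$, $\|\Upsilon\|\le1$, and $\mathbb E[(\operatorname{tr}AA')^2]=\|\mathbb E[A\otimes A]\|_F^2$ cannot increase under conjugation by a contraction. So the mixture is within $C\eta+o(1)$ of $\mathcal N(0,I)$, and $\mathrm{TV}(P_0,Q_0)\to0$. ∎

### A.10 Proof of Theorem 3

**Lower bound for $m\ge R\Lambda$.** I prove that $d_N\to1$ whenever $\eta\to\infty$ and $\log(2N)=o(R^2/m)$. By (9), $\log(2N)=o(M_0)$ and $\eta^2/M_0\asymp R/m\to0$. Choose $\varepsilon\to0$ so slowly that
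$$\eta^2+\log(2N)=o(\varepsilon^3M_0),\qquad\text{and put}\quad t=\varepsilon^2M_0\to\infty .$$

Take a rule $\Pi$ with $N$ components. For each $y_{\rm tr}$, each component gives $\mathbf e$ a law $\mathcal N(a,\Xi^2)$. Let $k$ be as in Lemma 5(d). Call the component *near* if $k\le\varepsilon M_0$, and *far* otherwise.

A near component produces too little kurtosis. By Lemma 5(d) and (9), it gives the event $\{S>M_0/2\}$ probability at most $C(1/\eta+\varepsilon)$.

A far component concentrates on a set of standard Normal probability at most $e^{-t}$. If it is degenerate, take its support. Otherwise let $Y$ be its log-density relative to $\mathcal N(0,I)$, and take $\{Y>t\}$. Under the component, $Y$ is a quadratic polynomial of a Normal vector. Its mean is at least $k/2$, because $x^2-1-2\log x\ge(x-1)^2$. Also $\Pr(Y<-t)\le e^{-t}$. Carbery–Wright therefore gives
$$\Pr(Y\le t)\le C\sqrt{t/k}+e^{-t}\le C\sqrt\varepsilon+e^{-t}.$$

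Let $\mathcal A$ be the event that $\mathbf e$ lies in the set of some far component of $\Pi(\cdot\mid y_{\rm tr})$. The two bounds show that $\mathcal A\cup\{S\le M_0/2\}$ has probability $1-o(1)$ under $P_{\rm tr}\otimes\Pi$.

Under $Q$, $\mathbf e$ is standard Normal and independent of $y_{\rm tr}$, so $Q(\mathcal A)\le Ne^{-t}$. Apply Lemma 3 with $\mathcal G=\mathcal E\cap\{U\le\eta^2/\varepsilon\}$. By Cauchy–Schwarz,
$$P(\mathcal A)\le C\varepsilon+n^{-5}+\big(e^{\eta^2/\varepsilon}Ne^{-t}\big)^{1/2}\to0 .$$
Chebyshev's inequality and (9) give $P(S\le M_0/2)\le C/\eta^2\to0$. So the same event has probability $o(1)$ under $P$. All the bounds are uniform in $\Pi$, and hence $d_N\to1$.

**Lower bound for $m<R\Lambda$, with no training set.** The hypothesis forces $m\ge\Lambda^5\log2$. So $R'=m/\Lambda$ satisfies $\Lambda^3\le R'<R$.

Add independent Normal noise to $y$, raising the error standard deviation to $\sigma'=\sqrt n/R'$. This maps BART to BART with parameter $\sigma'$. It maps a mixture of $N$ Normals to another such mixture, and it cannot increase total variation. In the new problem,
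$$m=R'\Lambda,\qquad m/m_*'\le\Lambda/\sqrt{R'}\to0,\qquad\log(2N)\le m/\Lambda^5=o(R'^2/m).$$
So the previous case applies.

**Upper bound.** Let $\mathrm{MI}$ be the conditional mutual information between the forest and $y_{\rm te}$ given $y_{\rm tr}$. It is at most the mutual information between the forest and $y$, which I bound in two ways.

First, $K_T$ is determined by $|T|$ leaf indicators, each with at most $(n+1)^{2p}$ possible values. By Lemma 1(a) its entropy is at most $CL$, so $\mathrm{MI}\le CmL$. Second, by (1) and Lemma 2,
$$\mathrm{MI}\le\mathbb E\,\mathrm{KL}(P_{\mathbf T}\|Q)=\tfrac12\mathbb E[\operatorname{tr}\Delta-\log\det(I+\Delta)]\le CL\,\mathbb E\|\Delta\|_F^2\le CL\ell^2/m .$$
Since $H\ge1$, together these give $\mathrm{MI}+1=o(H\Lambda)$.

The rest is the soft covering argument. Given $y_{\rm tr}$, draw $N$ independent forests from the posterior and average their Normal predictive laws. Let $\varrho$ be the density of $P_{\mathbf T}(\cdot\mid y_{\rm tr})$ relative to $P(\cdot\mid y_{\rm tr})$. For each $y_{\rm te}$, its mean over a posterior draw of $\mathbf T$ is one.

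Split $\varrho$ according to whether it exceeds $\sqrt N$. The lower part has variance at most $\sqrt N$, so it contributes at most $N^{-1/4}$ to the expected total variation. The upper part contributes at most the probability that $\log\varrho>\frac12\log N$ under the joint law of the forest and the data. Under that law, $\mathbb E(\log\varrho)_+\le\mathrm{MI}+1$.

Generate the draws from $y_{\rm tr}$ and auxiliary uniform variables, and fix values of these variables that do no worse than average. This gives a rule with $N$ components, and so
$$d_N\le N^{-1/4}+\frac{2(\mathrm{MI}+1)}{\log N}\to0 .\qquad∎$$
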